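\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\DeclareMathOperator\E{E}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\logit{logit}
\newcommand\mcN{{\mathcal N}}
\newcommand\mcE{{\mathcal E}}
\newcommand\mcB{{\mathcal B}}
\newcommand\bx{{\bf x}}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\bfeta{\boldsymbol{\eta}}
\newcommand\tO{\widetilde O}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Minimax Functional Linear and Logistic Regression\\ with Self-Censored Gaussian Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a measurement enters a health record can depend on its own value. The data are then missing not at random, and the usual methods for sparse functional data are inconsistent. We study this problem for functional linear and logistic regression with Gaussian curves and errors and Lipschitz mean and covariance functions. Each of $N$ subjects has $m\ge2$ attempted visits at random times. A value is recorded with an unknown probability that depends on the time, the value and, in the logistic model, the outcome. This probability is bounded away from zero, but need not be smooth. For a covariance comparable to a known operator with eigenvalues $j^{-a}$ and a slope of smoothness $s>1/2$, we prove that the minimax squared error is of order
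\[
N^{-2s/(a+2s+1)}+(Nm)^{-2s/(2a+2s+1)}
\]
for every $m\ge 2$. This is also the rate when every value is recorded. For $m\le N^{1/(2a+2s)}$, the same rate holds when whole ranges of values are never recorded and visits follow an unknown log-Gaussian Cox process correlated with the curve. There we require a recording rate bounded below and, in the logistic model, the same covariance between curve and log-intensity for cases and controls. If recording may depend on both the measured and the true value, the logistic risk is at least of order $1/\log(Nm)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Methods for sparse functional data compensate for having few points on each curve by pooling points across subjects \citep{yao}. \citet{prd} built on this idea to fit linear and logistic scalar-on-function regressions to electronic health records. Their method, MISFIT, imputes the curves from a Gaussian model that conditions on the outcome. They assume that the data are missing at random, and they prove consistency in the linear case provided that the parameters of the imputation model can be estimated. They close by asking for minimax rates, and for the way these depend on the number of points per curve.

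In this work we find those rates, in both the linear and the logistic model, for data that are missing \textit{not} at random. We allow \textit{self-censoring}: the chance that a value is recorded is an unknown function of that value. Visits at which nothing was recorded leave no trace. We assume no parametric form or smoothness for the recording probability, and there is no time at which all subjects are measured.

Our main result, Theorem \ref{t:main}, is that self-censoring does not change the minimax rate of the slope at any sampling density from two attempted visits upward, as long as the recording probability is bounded away from zero. Behind it is Theorem \ref{t:oracle}, which recovers the sample mean and covariance of the complete, unobserved curves up to an error of order $(Nm)^{-1/2}$ in each fixed direction, apart from logarithms. Theorem \ref{t:cox} treats sufficiently sparse designs. It removes the lower bound on the recording probability and also lets the visit intensity depend log-linearly on the whole latent curve, with the same coefficients for cases and controls. Theorem \ref{t:limits} shows two ways in which the conclusions fail. All four results concern Gaussian curves and errors, under the regularity conditions of Section \ref{sec:theory}.

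\subsection{Selective Recording}
The data of \citet{prd} are head circumferences taken in primary care, and the outcome is a pathology associated with macrocephaly. In such a setting it is plausible that an alarming reading is charted more reliably than an ordinary one, and that this tendency differs between sick and healthy children. Extreme readings may also be deleted when the database is cleaned.

These effects can create an association where there is none. Suppose that the curves of cases and controls have the same distribution, but that large values are recorded preferentially for cases. The pooled means of the two groups then have different limits, and a slope computed from their difference does not tend to zero. A model for the recording probability could correct the bias, but the unrecorded values that would be needed to check the model are not available. We therefore look for a correction that uses no such model.

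\subsection{Previous Work}
For completely observed curves, minimax rates are due to \citet{hall} in the linear model and \citet{dou} for exponential families. \citet{zhou} studied the linear model with discrete observations. \citet{yanA,yanB} recently obtained its minimax rates from sparse to dense designs when sampling is independent of the curves. Our prediction rate agrees with theirs. What is new is that it can be attained under unknown nonignorable recording.

Work on informative sampling of curves has used structured models for the visit times. \citet{weaver} consider shared random effects. \citet{sang} weight by a fitted intensity that depends on the observed history, and \citet{aue} treat dropout that is missing at random. \citet{diggle} and \citet{xu} take the log-intensity to be jointly Gaussian with the measured process. Theorem \ref{t:cox} combines this last kind of visit process with arbitrary self-censoring.

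For finitely many variables, self-censoring goes back at least to the protective estimators of \citet{brown}. The underlying observation, used also by \citet{tang}, is that selection on one variable leaves unchanged the conditional law of the others given that variable. \citet{li} give identification under a completeness condition, along with estimators based on working models. \citet{diaz} obtains root-$N$ inference for longitudinal causal effects under product-rate conditions on nuisance estimates, and \citet{bhatt} give efficient algorithms for censored Gaussian vectors. Our identification step is a version of the same observation. In the language of point processes, it is the invariance of the pair correlation function under independent thinning \citep{baddeley}.

The main difficulty lies in going from identification to the optimal rate. There is a different selection function at every time, and none of them can be estimated consistently. Moreover, the slope solves an ill-posed equation that magnifies high-frequency errors, so the roughness of the selection functions must not be passed on to the estimates. We address this with undersmoothed weights fitted on a separate subsample, in the spirit of \citet{newey}, and a correction whose leading term is exactly the complete-data estimate.

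\subsection{Organization}
Section \ref{sec:meth} describes the models and the estimator. Section \ref{sec:theory} lists the assumptions and states the theorems, and Section \ref{sec:con} discusses what remains open. All proofs are in the Supplementary Material.

\section{Methods}\label{sec:meth}

\subsection{Setup and Notation}\label{sub:setup}
The pairs $(X_i,Y_i)$, $1\le i\le N$, are iid, and $X_i$ is a continuous curve on $[0,1]$. We use the two models of \citet{prd}. In the \textit{logistic model},
\[
Y_i\sim \mathrm{Bern}(p_0),\qquad X_i\mid Y_i=y\ \sim\ \mcN(\mu+y\Delta,C),\qquad \Delta=C\beta .
\]
Their Theorem 1 shows that then $\logit P(Y_i=1\mid X_i)=\alpha+\langle\beta,X_i\rangle$. In the \textit{linear model},
\[
X_i\sim\mcN(\mu,C),\qquad Y_i=\alpha+\langle\beta,X_i\rangle+\varepsilon_i ,
\]
with independent $\varepsilon_i\sim\mcN(0,\sigma^2_\varepsilon)$. Here we put $\Delta(t)=\Cov(X_i(t),Y_i)$, so that again $\Delta=C\beta$.

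Subject $i$ has attempted visits at times $t_{ij}$, which produce the values
\[
x_{ij}=X_i(t_{ij})+\delta_{ij}.
\]
Given the times and all subject-level variables, the $\delta_{ij}$ are independent $\mcN(0,\sigma^2(t_{ij}))$. Each value is then recorded, independently, with probability $\pi(t_{ij},x_{ij},Y_i)$. We observe every $Y_i$ and the recorded pairs $z_{ij}=(t_{ij},x_{ij})$. For a known $m\ge2$, the attempted times follow one of three designs.
\begin{itemize}
\item[(F)] Given $(X_i,Y_i)$, they are $m$ independent draws from a density $f$.
\item[(P)] Given $(X_i,Y_i)$, they form a Poisson process with intensity $mf(t)$, where $f$ is a density.
\item[(C)] Given $(X_i,Y_i)$ and a latent process $G_i$, they form a Poisson process with intensity $me^{G_i(t)}$.
\end{itemize}
Subjects are independent, and $f$, $\pi$ and the law of $G_i$ are unknown. In the logistic model both $f$ and $\pi$ may depend on $Y_i$. In the linear model neither does.

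Write $V(t)=C(t,t)+\sigma^2(t)$ and $\theta=(\mu,V,C)$. A prime denotes evaluation at a second point $z'=(t',x')$, so $V'=V(t')$. It never denotes a derivative. Let $\Theta_L$ be the set of $\theta$ such that
\[
|\mu|\le L,\qquad V\le L,\qquad C(t,t)\ge 1/L,\qquad \sigma^2(t)\ge 1/L,
\]
and $\mu$, $V$ and $C$ are $L$-Lipschitz in each argument on $[0,1/2)$ and on $[1/2,1]$. The jump at $1/2$ is allowed only for use in Section \ref{sub:slope}.

\subsection{Pairs Within and Between Subjects}\label{sub:pairs}
In this subsection and the next we consider a single group with $X_i\sim\mcN(\mu,C)$ and suppress the outcome. Put $m_2=m(m-1)$ under (F) and $m_2=m^2$ otherwise. For a function $F(z,z')$, define sums over recorded points by
\[
W_i(F)=\frac1{m_2}\sum_{j\ne l}F(z_{ij},z_{il}),\qquad
B_{ik}(F)=\frac1{m^2}\sum_{j,l}F(z_{ij},z_{kl}),\quad i\neq k .
\]
Let $\bar W$ and $\bar B$ be their averages over the subjects, and over the ordered pairs of subjects, in a given subsample. Let $m\nu(z)$ be the intensity of recorded points. Set $\bx=(x,x')^\top$, $\bmu=(\mu,\mu')^\top$, $\rho=C(t,t')/\sqrt{VV'}$, and
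\[
\Sigma=\begin{pmatrix}V&C(t,t')\\ C(t,t')&V'\end{pmatrix},\qquad Q=\Sigma^{-1}-\diag(V,V')^{-1}.
\]

\begin{lemma}\label{l:id}
Let $\theta\in\Theta_L$. Under (C), suppose that $(X_i,G_i)$ is Gaussian, and put $C_{XG}(t,t')=\Cov(X_i(t),G_i(t'))$. Then, under each design,
\begin{equation}\label{e:id}
\E W_i(F)=\iint Fg\,\nu\nu',\qquad \E B_{ik}(F)=\iint F\nu\nu',\qquad
\log g=\eta_0+\bfeta^\top\bx-\tfrac12\bx^\top Q\bx ,
\end{equation}
where $\eta_0(t,t')$ and $\bfeta(t,t')$ do not involve $f$, $\pi$ or $\E G_i$. Under (F) and (P), $\bfeta=Q\bmu$. Under (C), $\bfeta-Q\bmu$ depends only on $\Sigma$ and $C_{XG}$. Furthermore,
\begin{equation}\label{e:inv1}
\rho/(1-\rho^2)=-Q_{12}\sqrt{VV'},
\end{equation}
and wherever $\rho\ne0$ the matrix $Q$ is invertible and
\begin{equation}\label{e:inv2}
\rho^2=Q_{11}Q_{22}/Q_{12}^2,\qquad V=\rho^2/\{(1-\rho^2)Q_{11}\}.
\end{equation}
\end{lemma}

Thus selection distorts pairs from one subject and pairs from two subjects by the same factor, and their ratio $g$ determines the parameters we need. We write $g=\exp(c^\top T)$, where $T=(1,x,x',x^2,x'^2,xx')^\top$ and $c=c(t,t')\in\mathbb R^6$. Under (F) and (P), $c=c_\theta$ is a known function of $\theta$, and $g=p_2/(pp')$. Here $p(z)$ is the $\mcN(\mu(t),V(t))$ density at $x$, and $p_2(z,z')$ is the $\mcN(\bmu,\Sigma)$ density at $\bx$.

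\subsection{Estimating the Mean and Covariance}\label{sub:est}
Consider design (F) or (P), with $m\le N$. Put $M=Nm$ and $\ell=\lceil\log M\rceil$, and let $h$ be the largest power of $1/2$ not exceeding $M^{-1/4}$. Split the subjects into three subsamples of size $n=\lfloor N/3\rfloor$. We write $1_{I\times J}$ for the indicator that $(t,t')\in I\times J$.

\medskip\noindent\textbf{Pilot:}
Let $T_0=T\,1\{|x|,|x'|\le x_0\}$. The constants $x_0$ and $c_{\max}$ depend only on $L$ and are given in Section \ref{s:tech}. Divide the first subsample into $24\ell$ equal blocks, discarding any leftover subjects. For each block and each dyadic square $I\times J$ of side $h$, minimize the length of
\[
S(c)=h^{-2}\big\{\bar W(1_{I\times J}T_0)-\bar B(1_{I\times J}T_0\,e^{c^\top T})\big\}
\]
over $|c|\le c_{\max}$. On that square, let $\check c$ be the coordinatewise median of the minimizers over the blocks. Choose $\tilde\theta$ from a fixed finite $h$-net of $\Theta_L$, in the supremum norm, to minimize $\|c_{\tilde\theta}-\check c\|_\infty$. Let $\tilde p$, $\tilde p_2$ and $\tilde g$ be the quantities computed from $\tilde\theta$.

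\medskip\noindent\textbf{Weights:}
Cut $[0,1]$ into \textit{bins} $I$ of length $h^2$, with midpoints $t_I$. Cut $[-\ell,\ell]$ into intervals $D$ of length $1/\ell$. For a given bin, let $p_D$ be the value of $\tilde p$ at the center of $I\times D$, and divide $I\times D$ in the $x$ direction into $\lceil\sqrt{p_D}/h\rceil$ equal cells $A$. Using the recorded points of the second subsample, set
\[
\hat\omega_A=\frac1{nm|A|}\sum_{i,j}\frac{1\{z_{ij}\in A\}}{\tilde p(z_{ij})},\qquad
w(z)=\min(1/\hat\omega_A,\,4L^2)\quad\text{for } z\in A,
\]
and $w(z)=0$ for $|x|>\ell$. These weights need not converge to $1/(f\pi)$. We will only need them to undo the selection on average against smooth functions.

\medskip\noindent\textbf{Correction:}
Using the third subsample, define for each pair of bins $I,J$
\begin{equation}\label{e:U}
U[F](t,t')=h^{-4}\big\{\bar W(1_{I\times J}F)-\bar B(1_{I\times J}F\tilde g)\big\},\qquad (t,t')\in I\times J .
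\end{equation}
With $u=x-\tilde\mu(t)$, let $P_1=u'$, $P_2=u'^2-\tilde V'$, $P_3=uu'$, and $U_k=U[ww'P_k]$. Our estimates are
\begin{equation}\label{e:est}
\begin{gathered}
\hat\mu=\tilde\mu-\tilde V\,\frac{\int\tilde C\,U_1\,dt'}{\int\tilde C^2\,dt'},\qquad
\hat d_V=-\tilde V\,\frac{\int U_2\,dt'}{\int\tilde C^2\,dt'},\\
\hat C=\tilde C+U_3+(\hat d_V+\hat d_V')\,\tilde C ,
\end{gathered}
\end{equation}
where $\tilde C$ stands for $\tilde C(t,t')$ and all products are pointwise. Finally, we rotate the roles of the three subsamples and average the three results.

\subsection{Estimating the Slope}\label{sub:slope}
\noindent\textbf{Logistic Model:}
Apply Section \ref{sub:est} to cases and controls separately. Let $\hat\Delta$ be the difference of the two estimated means, and let $\hat C$ be the estimated covariance of the controls.

\medskip\noindent\textbf{Linear Model:}
Append the outcome to the curve. That is, let $X_i^+(t)=X_i(2t)$ for $t<1/2$ and $X_i^+(t)=Y_i$ for $t\ge1/2$. Halve all visit times, and replace each attempt, with probability $1/2$, by an artificial record. This record has a uniform time in $[1/2,1]$ and the value $Y_i$ plus standard normal noise. Under (F) this can be done after padding the records with blanks to a list of length $m$. Under (P) and (C) we keep each record with probability $1/2$ and add a Poisson$(m/2)$ number of artificial ones. The result is a sample of the Gaussian curves $X_i^+$ under the same type of design. Its estimated covariance gives $\hat C$ by restriction, and $\hat\Delta$ by averaging over $t'\in[1/2,1]$.

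\medskip
In both models we first enlarge $L$ so that the relevant parameters lie in $\Theta_L$. If $m$ exceeds the size of a group, we reduce it to that size by random subsampling or thinning. For the basis $\{e_j\}$ and the exponents $a,s$ of Assumption \ref{a:model} below, put
\[
K=\Big\lceil\min\big\{N^{1/(a+2s+1)},\,(Nm)^{1/(2a+2s+1)}\big\}\Big\rceil,\qquad
|b|_*^2=\sum_{j\le K}j^a\langle b,e_j\rangle^2 .
\]
Let $\mcB_K$ be the set of $b$ in the span of $e_1,\dots,e_K$ with $\sum j^{2s}\langle b,e_j\rangle^2\le L$. We take $\hat\beta$ to be a minimizer of $|\hat\Delta-\hat Cb|_*$ over $b\in\mcB_K$.

\section{Asymptotic Theory}\label{sec:theory}
Fix $a\ge2$, $s>1/2$, $L\ge4$ and an orthonormal basis $\{e_j\}$ of $L^2[0,1]$ for which the following class is not empty. The constants in $\lesssim$ and $\asymp$ depend only on $a$, $s$ and $L$, and $N\ge2$.

\begin{assumption}\label{a:model}
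The data follow the logistic or the linear model, and the following hold.
\begin{enumerate}
\item The parameter $\theta$ lies in $\Theta_L$, with no jump at $1/2$.
\item For all $b\in L^2[0,1]$,
\[
L^{-1}\sum_j j^{-a}\langle b,e_j\rangle^2\le\langle b,Cb\rangle\le L\sum_j j^{-a}\langle b,e_j\rangle^2 .
\]
\item The slope satisfies $\sum_j j^{2s}\langle\beta,e_j\rangle^2\le L$.
\item In the logistic model, $1/L\le p_0\le1-1/L$. In the linear model, $|\alpha|\le L$ and $1/L\le\sigma_\varepsilon^2\le L$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:rec}
The design is (F) or (P). The functions $f$ and $\pi$ are measurable, with $1/L\le f\le L$ and $\pi\ge1/L$.
\end{assumption}

The first part of Assumption \ref{a:model} allows paths as rough as Brownian motion. The second is a link condition of the kind used by \citet{cardot}. It does not require the $e_j$ to be eigenfunctions of $C$, and it needs no gaps between eigenvalues. For example, let $\{e_j\}$ be the eigenbasis of one Mat\'ern kernel of smoothness $(a-1)/2$. For large $L$, the conditions on $C$ then hold for all Mat\'ern kernels of that smoothness whose variance and range lie in a given compact subset of $(0,\infty)$. Assumption \ref{a:rec} allows the recording probability to oscillate arbitrarily in both time and value.

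Write $\|b\|_C^2=\langle b,Cb\rangle$ for the prediction loss, and let
\[
r_{N,m}=N^{-1/(a+2s+1)}+(Nm)^{-1/(2a+2s+1)} .
\]

\begin{theorem}\label{t:main}
In either model, and uniformly in $m\ge2$,
\begin{equation}\label{e:rate}
\inf_{\hat\beta}\sup\E\|\hat\beta-\beta\|^2\asymp r_{N,m}^{2s},\qquad
\inf_{\hat\beta}\sup\E\|\hat\beta-\beta\|_C^2\asymp r_{N,m}^{a+2s},
\end{equation}
where the suprema are over all distributions satisfying Assumptions \ref{a:model} and \ref{a:rec}. The estimator of Section \ref{sub:slope} attains both rates. The lower bounds remain valid when $\theta$, $f$ and $\pi$ are fixed at any admissible values and known, and in particular when $\pi\equiv1$.
\end{theorem}

The transition from sparse to dense behavior therefore occurs at $m\asymp N^{a/(a+2s+1)}$, with or without self-censoring. The reason is the following expansion. Let
\[
\bar X=\frac1N\sum_iX_i,\qquad C^*=\frac1N\sum_i(X_i-\mu)\otimes(X_i-\mu)
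\]
be the sample moments of the complete curves.

\begin{theorem}\label{t:oracle}
Consider one Gaussian group with $\theta\in\Theta_L$, recorded as in Assumption \ref{a:rec}, and let $2\le m\le N$. There are an absolute constant $\kappa$ and an event $\mcE$ with $P(\mcE^c)\lesssim(Nm)^{-2}$ on which
\[
\hat\mu=\bar X+Z_1+R_1,\qquad \hat C=C^*+Z_2+R_2 .
\]
For $k=1,2$ and every nonrandom $\psi\in L^2([0,1]^k)$, the error terms satisfy
\[
\E[\langle Z_k,\psi\rangle^2\,1_\mcE]\lesssim\frac{\|\psi\|^2}{Nm},\qquad
\E[\|R_k\|^2\,1_\mcE]\lesssim\frac{(\log N)^\kappa}{Nm}.
\]
\end{theorem}

In particular, suppose that $m/(\log N)^\kappa\to\infty$. Then fixed continuous linear functionals of $\hat\mu$ and $\hat C$ differ from those of $\bar X$ and $C^*$ by $o_P(N^{-1/2})$, and so they have the same limiting distributions.

For sparse designs we can allow a much larger class of mechanisms.

\begin{assumption}\label{a:cox}
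The following hold.
\begin{enumerate}
\item Either the design is (F) or (P) with $1/L\le f\le L$, or it is (C).
\item Under (C) in the logistic model, $(X_i,G_i)$ is Gaussian given $Y_i$, and $C_{XG}$ is the same in both groups. Under (C) in the linear model, $(X_i,Y_i,G_i)$ is Gaussian. The mean of $G_i$ is measurable and bounded by $L$. Its covariance, and its cross-covariances with the other Gaussian components, are bounded by $L$ and $L$-Lipschitz.
\item The function $\pi$ is measurable with values in $[0,1]$, and $\int\nu(t,x)\,dx\ge L^{-2}$ for all $t$. In the logistic model this holds in each group.
\end{enumerate}
\end{assumption}

The third condition asks only that some records are made at every time. It covers unknown detection limits, deletion of outliers, and charts in which only abnormal values are entered. The second covers, for example,
\[
G_i(t)=\gamma_0(t,Y_i)+\gamma_1(t)X_i(t)+\int\gamma_2(t,t')X_i(t')\,dt'+G_i^0(t)
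\]
in the logistic model, with unknown bounded $\gamma_0$, unknown Lipschitz $\gamma_1$ and $\gamma_2$, and an independent Gaussian frailty $G_i^0$ with Lipschitz covariance.

\begin{theorem}\label{t:cox}
If $2\le m\le N^{1/(2a+2s)}$, then \eqref{e:rate} holds in both models with Assumption \ref{a:cox} in place of Assumption \ref{a:rec}.
\end{theorem}

The estimator for this case is given in Section \ref{s:cox}. Under (C), conditioning on a visit at time $t$ translates the curve by the Cameron--Martin direction $C_{XG}(\cdot,t)$. This leaves $C$ unchanged and cancels from $\Delta$, so the slope can be estimated without recovering $\mu$.

Our last result shows that normality and a lower bound on $\pi$ are not enough by themselves. We also need repeated visits, and a restriction on what the recording can depend on.

\begin{theorem}\label{t:limits}
Consider the logistic model under Assumptions \ref{a:model} and \ref{a:rec}, with $\theta$ known, and make either one of the following changes.
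\begin{enumerate}
\item The design is (F) with $m=1$.
\item The probability $\pi$ may also depend on the true value $X_i(t_{ij})$.
\end{enumerate}
Then $\inf_{\hat\beta}\sup\E\|\hat\beta-\beta\|^2\gtrsim1/\log(Nm)$.
\end{theorem}

\section{Conclusions}\label{sec:con}
In the Gaussian linear and logistic models used for imputing sparse curves, the slope can be estimated at the optimal rate under unknown self-censoring. Neither a model for the recording probability nor a consistent estimate of it is needed. The information comes from comparing pairs of measurements on one subject with pairs of measurements on different subjects.

Several questions remain. Our designs do not cover feedback, in which a recorded value determines the time of the next visit. We do not know the minimax rate under Assumption \ref{a:cox} when $m$ exceeds $N^{1/(2a+2s)}$, or what is possible for non-Gaussian curves. The estimator was designed for the proof: it uses $a$, $s$ and $L$, and we have not studied it numerically. An adaptive version, and a multiple imputation procedure built on it, would be natural next steps.

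\clearpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical Notes on the Pair Statistics}\label{s:tech}
In this section we consider one Gaussian group with $\theta\in\Theta_L$. It is recorded as in Assumption \ref{a:cox}, which includes Assumption \ref{a:rec}, with jumps at $1/2$ allowed in all covariances. We suppose that $m\lesssim N$ and that subsamples have size $n\asymp N$. Then
\begin{equation}\label{e:scales}
h^4\asymp 1/M,\qquad 1/n\lesssim h^2,\qquad mh^2\lesssim1,\qquad \ell\asymp\log N .
\end{equation}
The notation $\tO(\cdot)$ hides a constant times a fixed power of $\ell$. In proving upper bounds we may assume that $N$ is large.

Let $\Lambda_i$ equal $f$ or $e^{G_i}$, according to the design, and let $\phi_i(z)$ be the $\mcN(X_i(t),\sigma^2(t))$ density at $x$. Given the latent variables $(X_i,\Lambda_i)$, the records of subject $i$ form a thinned binomial or a Poisson process with intensity $m\lambda_i$, where $\lambda_i=\Lambda_i\pi\phi_i$.

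\begin{proof}[Proof of Lemma \ref{l:id}]
We have $\nu=\E\lambda_i$ and $\E W_i(F)=\iint F\,\E\lambda_i\lambda_i'$. The formula for $\E B_{ik}$ follows from independence. Under (F) and (P), $\nu=f\pi p$ and $\E\lambda_i\lambda_i'=ff'\pi\pi'p_2$, so we may take $g=p_2/(pp')$. Expanding the normal densities gives \eqref{e:id} with $\bfeta=Q\bmu$.

Under (C), tilting the Gaussian law by $e^{G_i(t)}$ translates $X_i$ by $C_{XG}(\cdot,t)$. Tilting by $e^{G_i(t)+G_i(t')}$ translates it by the sum of two such terms. Put
\[
{\bf k}_0=(C_{XG}(t,t),C_{XG}(t',t'))^\top,\qquad {\bf k}_1=(C_{XG}(t,t'),C_{XG}(t',t))^\top .
\]
Then $g$ is $\exp\{\Cov(G_i(t),G_i(t'))\}$ times the ratio of the $\mcN(\bmu+{\bf k}_0+{\bf k}_1,\Sigma)$ density to the $\mcN(\bmu+{\bf k}_0,\diag(V,V'))$ density. This gives \eqref{e:id} with $\bfeta=Q(\bmu+{\bf k}_0)+\Sigma^{-1}{\bf k}_1$.

The remaining claims follow from
\[
Q_{11}=\frac{\rho^2}{(1-\rho^2)V},\qquad Q_{22}=\frac{\rho^2}{(1-\rho^2)V'},\qquad Q_{12}=\frac{-\rho}{(1-\rho^2)\sqrt{VV'}},
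\]
which also give $\det Q=-(1-\rho^2)Q_{12}^2$.
\end{proof}

We record three further facts. First, $|\rho|\le1-L^{-2}$. Hence $c(t,t')$ is Lipschitz on each dyadic square of side $1/2$, and $|c|\le c_{\max}$ for a constant $c_{\max}$.

Second, $\nu(t,\cdot)$ is bounded by a constant times a normal density with bounded parameters. We can therefore choose $x_0$ so that $\int_{-x_0}^{x_0}\nu(t,x)\,dx\gtrsim1$ for all $t$. A quadratic with unit coefficient vector is close to zero only on a subset of $[-x_0,x_0]$ of uniformly small measure. Since $\nu\lesssim1$, the Gram matrix of $(1,x,x^2)$ under $\nu(t,\cdot)$ on this interval is bounded below. Taking a principal submatrix of a Kronecker product gives
\begin{equation}\label{e:gram}
\iint T_0T_0^\top\nu\nu'\,dx\,dx'\ \gtrsim\ I_6\qquad\text{for all }t,t'.
\end{equation}

Third, $\sup_t\E\Lambda_i(t)^4\lesssim1$. The factorial moment densities of the attempted times of order $k\le4$ are therefore $O(m^k)$. For intervals $I,J$ of length $\tau$, it follows that
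\begin{equation}\label{e:count}
\E W_1(1_{I\times J})^2+\E B_{12}(1_{I\times J})^2\lesssim\tau^4\{1+1/(m\tau)\}^2 .
\end{equation}

\begin{lemma}\label{l:pilot}
With probability $1-O(M^{-2})$, we have $\|\check c-c\|_\infty\lesssim h\sqrt\ell$. Under (F) and (P), on the same event, $\|\tilde\theta-\theta\|_\infty\lesssim h\sqrt\ell$.
\end{lemma}
\begin{proof}
Fix a block and a square of side $h$, and let $c^\circ$ be the value of $c$ at the center of the square. By \eqref{e:id}, $|\E S(c^\circ)|\lesssim h$. By \eqref{e:gram}, the matrix $\Omega^\circ=h^{-2}\bar B(1_{I\times J}T_0T_0^\top)$ has mean bounded below. By \eqref{e:count} and \eqref{e:scales}, the entries of $S(c^\circ)$ and $\Omega^\circ$ have variance
\[
\lesssim(\ell/n)\{1+(mh)^{-2}\}\lesssim\ell h^2 .
\]
So, with probability at least $3/4$, we have $|S(c^\circ)|\lesssim h\sqrt\ell$ and $\Omega^\circ\gtrsim I_6$. On the ball $|c|\le c_{\max}$, the Jacobian of $-S$ is symmetric and bounded below by a constant times $\Omega^\circ$. The minimizer $c^\dagger$ therefore satisfies
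\[
|c^\dagger-c^\circ|\lesssim|S(c^\dagger)-S(c^\circ)|\le2|S(c^\circ)|\lesssim h\sqrt\ell .
\]
By Hoeffding's inequality, this holds in more than half of the blocks except with probability $e^{-3\ell}$. A union bound over the $h^{-2}$ squares proves the first claim.

The map $\theta\mapsto c_\theta$ is Lipschitz in the supremum norm, so $\|c_{\tilde\theta}-c_\theta\|_\infty\lesssim h\sqrt\ell$. At $t'=t$ we have $L^{-2}\le\rho\le1-L^{-2}$. There \eqref{e:inv2} and $\bmu=Q^{-1}\bfeta$ express $V(t)$ and $\mu(t)$ as functions of $c(t,t)$ that are Lipschitz on the compact set of possible values. Then \eqref{e:inv1} does the same for $C(t,t')$, because $\rho/(1-\rho^2)$ has derivative at least one.
\end{proof}

Call a random function $Z$ \textit{white} if $\E\langle Z,\psi\rangle^2\lesssim\|\psi\|^2/M$ for all nonrandom $\psi$. Finite sums of white terms are white, and so are their images under nonrandom linear maps of bounded norm. In the next lemma, $\iint_{I\times J}$ denotes integration over $t\in I$, $t'\in J$ and all $x,x'$.

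\begin{lemma}\label{l:decomp}
Let $F$ and $\tilde g$ be nonrandom. Suppose that either
\begin{itemize}
\item[(i)] the design is (F) or (P), and $\iint F^2(g+\tilde g^2)\nu\nu'\,dx\,dx'\lesssim1$ for all $t,t'$; or
\item[(ii)] $|F|+|F\tilde g|\lesssim1$.
\end{itemize}
Then $U[F]=\E U[F]+n^{-1}\sum_i(H_i-\E H_i)+Z$, where $Z$ is white and, on each pair of bins,
\[
\E U[F]=h^{-4}\iint_{I\times J}F(g-\tilde g)\nu\nu',\qquad
H_i=h^{-4}\iint_{I\times J}F\,(\lambda_i\lambda_i'-\tilde g\lambda_i\nu'-\tilde g\nu\lambda_i').
\]
\end{lemma}
\begin{proof}
The mean is given by \eqref{e:id}. Hoeffding's decomposition writes $\bar B-\E\bar B$ as two averages over single subjects plus a degenerate term. The variance of the latter is $\lesssim n^{-2}\E B_{12}^2$. In $\bar W$ and in the two single-subject averages, replace each summand by its conditional mean given the latent variables. This produces the terms $H_i$. Let $Z$ consist of the differences, together with the degenerate term.

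Testing $U[F]$ against $\psi$ gives $\bar W(F_\psi)-\bar B(F_\psi\tilde g)$, where $F_\psi=\bar\psi F$ and $\bar\psi$ is the average of $\psi$ over each pair of bins. Conditionally on the latent variables, the variance formulas for binomial and Poisson U-statistics give
\begin{gather*}
\Var W_i(F_\psi)\lesssim m^{-1}\Big(1+\int\lambda_i\Big)\iint F_\psi^2\lambda_i\lambda_i',\\
\Var\Big\{m^{-1}\sum_jq(z_{ij})\Big\}\le m^{-1}\int q^2\lambda_i,\qquad
\E\Big\{m^{-1}\sum_jq(z_{ij})\Big\}^2\le\Big(1+\int\lambda_i\Big)\int q^2\lambda_i .
\end{gather*}
Apply the second bound to the single-subject terms. For the first of them, $q=\int F_\psi\tilde g\nu'\,dz'$ and $q^2\lesssim\int F_\psi^2\tilde g^2\nu'\,dz'$, and the other is symmetric. Apply the third bound twice to $B_{12}(F_\psi\tilde g)$. Now take expectations. In case (i), use $\int\lambda_i\le1$. In case (ii), use $\int\lambda_i\,dx\le\Lambda_i(t)$ and the bounded moments of $\Lambda_i(t)$. In both cases,
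\[
\E\langle Z,\psi\rangle^2\lesssim\|\bar\psi\|^2\{(nm)^{-1}+n^{-2}\}\lesssim\|\psi\|^2/M. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t:oracle}}
Fix one assignment of roles to the subsamples. Condition on the first subsample, and suppose that the event in Lemma \ref{l:pilot} occurs. On the \textit{box} $|x|,|x'|\le\ell$, the ratios $p/\tilde p$, $p_2/\tilde p_2$ and $g/\tilde g$ are all $1+\tO(h)$. Hence $\omega=\nu/\tilde p$ lies in $[1/(2L^2),2L]$ for $|x|\le\ell$. For such $x$, define
\[
r=w\omega-1,\qquad r_I(x)=h^{-2}\int_Ir(t,x)\,dt .
\]
Then $|r|\lesssim1$, and
\begin{equation}\label{e:wr}
w\nu=(1+r)\tilde p,\qquad w\lambda_i=(1+r)\phi_i\{1+\tO(h)\}.
\end{equation}
The function $r$ need not be small, but the following lemma shows that its smooth averages are.

\begin{lemma}\label{l:balance}
For each bin $I$ there is a random variable $\zeta_I$, determined by the second subsample, such that $\E\zeta_I^2=\tO(h^2)$ and, for all $q\in C^1[-\ell,\ell]$ simultaneously,
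\[
\Big|\int_{-\ell}^\ell r_Iq\,dx\Big|\le\zeta_I\Big\{\int_{-\ell}^\ell\frac{q^2+(\partial_xq)^2}{\tilde p(t_I,x)}\,dx\Big\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix one of the intervals $D$. Since $|\partial_x\log\tilde p|\lesssim\ell$ and $|\partial_t\log\tilde p|\lesssim\ell^2$, we have $\tilde p\asymp p_D$ on $I\times D$. For $x\in D$, let $\Gamma_D(x)=\int_{\min D}^xr_I$. We claim that
\begin{equation}\label{e:Gamma}
\E\Gamma_D(x)^2\lesssim h^2/p_D .
\end{equation}
This is trivial if $p_D\le h^2$. Otherwise $I\times D$ contains at most $2\sqrt{p_D}/h$ cells, each of width $d\le h/\sqrt{p_D}$. Let $\omega_A=\E\hat\omega_A$, which is the average of $\omega$ over $A$, and let $\epsilon_A=\hat\omega_A/\omega_A-1$. The weight is not truncated when $|\epsilon_A|\le1/2$, and it is always bounded. Therefore
\[
\Gamma_D(x)=-d\sum_A\epsilon_A+O\Big(d\sum_A\min(\epsilon_A^2,|\epsilon_A|)\Big)+O(d),
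\]
where the sums run over the complete cells to the left of $x$.

Let $A$ be a cell, or all of $I\times D$. Given $X_i$, the number of records of subject $i$ in $A$ is binomial or Poisson with mean $O(mh^2)=O(1)$. Its first four unconditional moments are therefore $\lesssim m\int_A\nu\lesssim m|A|p_D$.

The linear term $d\sum_A\epsilon_A$ is a centered average over subjects. Each summand is at most a constant times the subject's count in $I\times D$ divided by $mh^2p_D$. Its variance is thus $\lesssim1/(Mh^2p_D)\asymp h^2/p_D$.

For a cell, put $n_A=Mh^2dp_D$. The same moment bounds give $\E\epsilon_A^2\lesssim n_A^{-1}$ and $\E\epsilon_A^4\lesssim n_A^{-2}+n_A^{-3}$. Use the second when $n_A\ge1$ and the first otherwise. In both cases $\min(\epsilon_A^2,|\epsilon_A|)$ has root mean square $O(1/n_A)$. The second term of $\Gamma_D(x)$ therefore has root mean square
\[
\lesssim\frac{\sqrt{p_D}}h\cdot\frac1{Mh^2p_D}\asymp\frac h{\sqrt{p_D}} .
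\]
This proves \eqref{e:Gamma}.

Finally, integrate by parts on each $D$ and use $\sup_Dq^2\lesssim\ell\int_D\{q^2+(\partial_xq)^2\}$. The Cauchy--Schwarz inequality gives the lemma, with $\zeta_I^2$ a constant multiple of
\[
\ell\sum_Dp_D\Big\{\Gamma_D(\max D)^2+\int_D\Gamma_D^2\Big\}.
\]
There are $2\ell^2$ intervals $D$, so $\E\zeta_I^2\lesssim\ell^3h^2$.
\end{proof}

For a $C^1$ function $\Phi(x,x')$ on the box, put
\[
[\Phi]_1^2=\int_{-\ell}^\ell\Big\{\int_{-\ell}^\ell(|\Phi|+|\partial_x\Phi|)\,dx'\Big\}^2\frac{dx}{\tilde p(t_I,x)} .
\]
Define $[\Phi]_2$ by exchanging $(x,I)$ with $(x',J)$. Since $(1+r_I)(1+r_J')-1=r_I(1+r_J')+r_J'$, two applications of Lemma \ref{l:balance} give
\begin{equation}\label{e:remove}
\Big|\iint_{\rm box}\{(1+r_I(x))(1+r_J(x'))-1\}\,\Phi\,dx\,dx'\Big|\lesssim\zeta_I[\Phi]_1+\zeta_J[\Phi]_2 .
\end{equation}

We now apply Lemma \ref{l:decomp} to $F=ww'P_k$, conditionally on the second subsample. To check (i), note that $w\lesssim1$, that $g\nu\nu'\lesssim p_2$, and that $\tilde g^2\nu\nu'\lesssim\tilde g^2\tilde p\tilde p'$ on the box. In standardized coordinates, $\tilde g^2\tilde p\tilde p'$ is a bounded multiple of a centered Gaussian function. Its precision matrix has smallest eigenvalue $(1-|\tilde\rho|)/(1+|\tilde\rho|)\gtrsim1$. So (i) holds, with no logarithmic factor. It remains to compute $\E U_k$ and $H_i$.

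\medskip\noindent\textbf{The Mean:}
By \eqref{e:wr}, the integrand of $\E U_k$ is $(1+r)(1+r')\Phi$ on the box, where $\Phi=P_k\tilde p_2(g/\tilde g-1)$. This function and its derivatives in $x$ and $x'$ are $\tO(h)\tilde p_2$. Hence $[\Phi]_1+[\Phi]_2=\tO(h)$ at the midpoints $(t_I,t_J)$. Moving $(t,t')$ to the midpoints changes $\Phi$ by $\tO(h^2)\tilde p_2$. By \eqref{e:remove},
\[
\E U_k=\iint_{\rm box}\Phi\,dx\,dx'+\tO\{h^2+h(\zeta_I+\zeta_J)\},
\]
with $\Phi$ evaluated at any $(t,t')\in I\times J$.

Put $d_\mu=\mu-\tilde\mu$, $d_V=(V-\tilde V)/\tilde V$, and
\[
\dot p=d_\mu u/\tilde V+d_V(u^2/\tilde V-1)/2 .
\]
On the box, $\tilde p/p=1-\dot p+\tO(h^2)$. Since $\tilde p_2g/\tilde g=p_2\,(\tilde p/p)(\tilde p'/p')$, we get
\[
\Phi=P_k\{p_2-\tilde p_2-(\dot p+\dot p')\tilde p_2\}+\tO(h^2)\tilde p_2 .
\]
Extending the integral of the leading term to $\mathbb R^2$ costs $O(h^2)$, by Gaussian tail bounds. Normal moment formulas then give
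\begin{equation}\label{e:means}
\E U_1\approx-\frac{\tilde C}{\tilde V}\,d_\mu,\qquad
\E U_2\approx-\frac{\tilde C^2}{\tilde V}\,d_V,\qquad
\E U_3\approx C-\tilde C-\tilde C(d_V+d_V') .
\end{equation}
For example, for $k=1$ the terms $p_2-\tilde p_2$, $\dot p\tilde p_2$ and $\dot p'\tilde p_2$ contribute $d_\mu'$, $d_\mu\tilde C/\tilde V$ and $d_\mu'$. For $k=2$ they contribute $\tilde V'd_V'+d_\mu'^2$, $d_V\tilde C^2/\tilde V$ and $\tilde V'd_V'$. For $k=3$ they contribute $C-\tilde C+d_\mu d_\mu'$, $\tilde Cd_V$ and $\tilde Cd_V'$. The errors in \eqref{e:means} have mean square $\tO(h^4)$ over the second subsample, uniformly in $(t,t')$.

\medskip\noindent\textbf{The Contribution of the Curves:}
Write $\tilde p(x'|x)=\tilde g\tilde p'$ and $\tilde p(x|x')=\tilde g\tilde p$ for the conditional densities under $\tilde\theta$. By \eqref{e:wr}, at a cost of $\tO(h)$ in $H_i$ we may replace its integrand by $(1+r)(1+r')\Phi_i$ on the box, where
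\[
\Phi_i=P_k\{\phi_i\phi_i'-\phi_i\,\tilde p(x'|x)-\phi_i'\,\tilde p(x|x')\}.
\]
Moving $(t,t')$ to the midpoints changes $\Phi_i$, in $L^1$ of the box, by
\[
\tO\big\{h^2+|X_i(t)-X_i(t_I)|+|X_i(t')-X_i(t_J)|\big\}.
\]
This has mean square $\tO(h^2)$, because $\mu$ and $C$ are Lipschitz.

At the midpoints, put $\phi_i^\flat(x)=\int_{-\ell}^\ell\phi_i'\,\tilde p(x|x')\,dx'$. Then
\[
\int_{-\ell}^\ell(|\Phi_i|+|\partial_x\Phi_i|)\,dx'=\tO(\phi_i+|\partial_x\phi_i|+\phi_i^\flat).
\]
All the conditional variances are bounded below, so $\phi_i^2+(\partial_x\phi_i)^2\lesssim\phi_i$ and $(\phi_i^\flat)^2\lesssim\phi_i^\flat$. Moreover, $\E\phi_i=p\lesssim\tilde p$ and $\E\phi_i^\flat\lesssim\tilde p$ for $|x|\le\ell$. Hence $\E[\Phi_i]_1^2=\tO(1)$, and by symmetry $\E[\Phi_i]_2^2=\tO(1)$.

The curve $X_i$ is independent of $\zeta_I$ and $\zeta_J$. So \eqref{e:remove} removes the factor $(1+r)(1+r')$ with mean square error $\tO(h^2)$. We then move back from the midpoints to $(t,t')$, at the same cost as before. By Jensen's inequality and Gaussian tail bounds, extending the integral to $\mathbb R^2$ has mean square cost $O(h^2)$.

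With $\tilde\xi_i=X_i-\tilde\mu$, the integrals of $\Phi_i$ over $\mathbb R^2$ for $k=1,2,3$ are
\begin{equation}\label{e:H}
-\frac{\tilde C}{\tilde V}\,\tilde\xi_i,\qquad
-\frac{\tilde C^2}{\tilde V^2}\,(\tilde\xi_i^2+\sigma^2-\tilde V),\qquad
\tilde\xi_i\tilde\xi_i'-\tilde C\Big(\frac{\tilde\xi_i^2+\sigma^2}{\tilde V}+\frac{\tilde\xi_i'^2+\sigma'^2}{\tilde V'}\Big).
\end{equation}
Replacing $\tilde\xi_i$ by $X_i-\mu$ has mean square cost $\tO(h^2)$. Thus $H_i$ differs from the resulting expression by a term of mean square $\tO(h^2)$. Given the second subsample, these differences are iid. Their centered average therefore has mean square $\tO(h^2/n)=\tO(h^4)$.

\medskip\noindent\textbf{Combining the Terms:}
For the moment, let $\bar X$ and $C^*$ refer to the third subsample, and put
\[
d_V^*(t)=d_V(t)+\{C^*(t,t)-C(t,t)\}/\tilde V(t).
\]
Combining Lemma \ref{l:decomp}, \eqref{e:means} and \eqref{e:H} gives
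\[
U_1\simeq-\frac{\tilde C}{\tilde V}(\bar X-\tilde\mu),\qquad
U_2\simeq-\frac{\tilde C^2}{\tilde V}\,d_V^*,\qquad
U_3\simeq C^*-\tilde C-\tilde C(d_V^*+d_V^{*\prime}).
\]
Here $\simeq$ means equality up to a white term and a remainder $R$ with $\E\|R\|^2=\tO(1/M)$.

Since $\tilde C(t,t)\ge1/L$ and $\tilde C$ is Lipschitz, $\int\tilde C^2\,dt'\gtrsim1$. The linear maps applied to the $U_k$ in \eqref{e:est} are therefore bounded on $L^2$. They give $\hat\mu\simeq\bar X$, $\hat d_V\simeq d_V^*$ and $\hat C\simeq C^*$.

Average over the three rotations, and let $\mcE$ be the intersection of the three pilot events. At most two subjects were left out. Restoring them changes $\bar X$ and $C^*$ by terms of mean square $O(N^{-2})=O(1/M)$. \qed

\section{Proof of Theorem \ref{t:main}}\label{s:main}
Note that $K\asymp1/r_{N,m}$, $K^{a+2s+1}\lesssim N$ and $K^{2a+2s+1}\lesssim Nm$. The last inequality remains true if $m$ is reduced to order $N$, because $K^{2a+2s+1}\lesssim N^2$.

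\medskip\noindent\textbf{Upper Bound:}
Define
\[
\Xi=|\hat\Delta-\Delta|_*^2+\sum_{k\le K}k^{-2s}\,|(\hat C-C)e_k|_*^2 .
\]
By the Cauchy--Schwarz inequality, $|(\hat\Delta-\hat Cb)-C(\beta-b)|_*^2\lesssim\Xi$ for all $b\in\mcB_K$. The link condition and duality give $|Cb|_*\lesssim\|b\|_C$ for every $b$. For $b$ in the span of $e_1,\dots,e_K$, they also give $\|b\|_C\lesssim|Cb|_*$ and $\|b\|^2\lesssim K^a\|b\|_C^2$.

Let $\beta_K\in\mcB_K$ be the projection of $\beta$ onto this span. Then $\|\beta-\beta_K\|^2\lesssim K^{-2s}$ and $\|\beta-\beta_K\|_C^2\lesssim K^{-a-2s}$. Comparing the criterion at $\hat\beta$ and at $\beta_K$ yields $|C(\hat\beta-\beta_K)|_*^2\lesssim\Xi+K^{-a-2s}$. Therefore
\begin{equation}\label{e:slope}
\|\hat\beta-\beta\|_C^2+K^{-a}\|\hat\beta-\beta\|^2\lesssim\Xi+K^{-a-2s}.
\end{equation}
Both losses are bounded, so events of probability $O(N^{-2})$ may be ignored.

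In the logistic model, condition on the outcomes. Both groups have size of order $N$ except with exponentially small probability. The function $\Delta=C\beta$ is bounded and Lipschitz because $C$ is, so Theorem \ref{t:oracle} applies to each group. In the linear model it applies to $X_i^+$, for the same reason and because $\Var Y_i\ge1/L$.

In either case, the complete-data estimates of $\langle\Delta,e_j\rangle$ and $\langle e_j,Ce_k\rangle$ are unbiased. By normality, their variances are $\lesssim\langle e_j,Ce_j\rangle/N\lesssim j^{-a}/N$. Since $\sum k^{-2s}<\infty$ and $(\log N)^\kappa\lesssim K$, Theorem \ref{t:oracle} gives
\[
\E[\Xi\,1_\mcE]\lesssim\frac KN+\frac{K^{a+1}}M+\frac{K^a(\log N)^\kappa}M\lesssim K^{-a-2s}.
\]
With \eqref{e:slope}, this proves both upper bounds.

\medskip\noindent\textbf{Lower Bound:}
Fix admissible $\theta$, $f$ and $\pi$. The records are obtained from the outcomes and the attempted measurements by a randomization that does not involve $\beta$. We may therefore suppose that all attempts are observed.

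By the link condition and the min--max principle, the $(K+1)$st eigenvalue of $C$ is at most $LK^{-a}$. Choose orthonormal $b_1,\dots,b_K$ in the span of $e_1,\dots,e_{2K}$ that are orthogonal to the first $K$ eigenfunctions of $C$. On their span,
\[
\|b\|_C^2\le LK^{-a}\|b\|^2,\qquad \|Cb\|\le LK^{-a}\|b\| .
\]
For $\chi\in\{-1,1\}^K$, put $\beta_\chi=\gamma\sum_j\chi_jb_j$, where $\gamma=\gamma_*K^{-s-1/2}$. For a small constant $\gamma_*$, these slopes are admissible and satisfy $\|\beta_\chi\|\le1$ and $\|\beta_\chi\|_C^2\le1/2$. In the logistic model take $p_0=1/2$. In the linear model take $\alpha=-\langle\beta_\chi,\mu\rangle$ and $\sigma_\varepsilon^2=1-\|\beta_\chi\|_C^2$, so that $Y_i\sim\mcN(0,1)$.

Condition on the times of one subject. Let $\Sigma_i$ be the within-group covariance matrix of the measurements, and define the quadratic form
\[
\mathcal Q(b)={\bf v}^\top\Sigma_i^{-1}{\bf v},\qquad {\bf v}=\big((Cb)(t_{ij})\big)_j .
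\]
It is the variance of the best linear predictor of $\langle b,X_i\rangle$, so $\mathcal Q(b)\le\|b\|_C^2$. Since $\sigma^2\ge1/L$, we also have $\mathcal Q(b)\le L|{\bf v}|^2$.

Consider two hypotheses whose slopes differ by $b=2\gamma b_j$. Their conditional Kullback--Leibler divergence is $\lesssim\mathcal Q(b)$. In the logistic model, this is the formula for a shift of a Gaussian mean. In the linear model, the measurements have the same law under both hypotheses. The conditional means of $Y_i$ differ by a term of mean square $\mathcal Q(b)$. The conditional variances $1-\mathcal Q(\beta_\chi)$ lie in $[1/2,1]$ and differ by $O(\mathcal Q(b)^{1/2})$. So the bound holds there too.

The divergence for the whole sample is therefore
\[
\lesssim N\gamma^2\min(K^{-a},mK^{-2a})\lesssim\gamma_*^2,
\]
by the definition of $K$. Take $\gamma_*$ small enough that neighboring hypotheses are within $1/2$ in total variation. Assouad's lemma \citep[Chapter 2]{tsy} then says that any estimator of $\chi$ has expected Hamming loss at least $K/4$ for some $\chi$. Hence
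\[
\max_\chi\E\sum_{j\le K}\langle\hat\beta-\beta_\chi,b_j\rangle^2\gtrsim K\gamma^2\asymp K^{-2s}.
\]
The sum is at most $\|\hat\beta-\beta_\chi\|^2$. By the link condition, it is also at most $L(2K)^a\|\hat\beta-\beta_\chi\|_C^2$. This proves both lower bounds. \qed

\section{Proof of Theorem \ref{t:cox}}\label{s:cox}
The class contains the case $\pi\equiv1$ with $f\equiv1$, or with $G_i\equiv0$, so the lower bounds follow from Theorem \ref{t:main}. For the upper bounds, we first estimate $c$ in each outcome group, or for $X_i^+$ in the linear model. We then invert the relations in Lemma \ref{l:id}.

Split each group into three subsamples, and use the same $h$ throughout. As before, condition on the outcomes in the logistic model, with both groups of size of order $N$. Condition also on the pilots $\check c$, and suppose that they satisfy the bound in Lemma \ref{l:pilot}. Call an estimate \textit{accurate} if it equals its target plus a white term plus a remainder with
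\[
\E\|R\|^2\lesssim 1/N+\tO(1/M).
\]

\medskip\noindent\textbf{Estimating $c$:}
Put $\tilde g=\exp(\check c^\top T)$. For each pair of bins, compute from the second subsample
\[
\hat\Omega=h^{-4}\bar B(1_{I\times J}T_0T_0^\top\tilde g).
\]
By \eqref{e:gram}, its mean $\Omega$ has all eigenvalues above a known constant. Hoeffding's decomposition and the count moments behind \eqref{e:count} give
\[
\E|\hat\Omega-\Omega|^2\lesssim n^{-1}\{1+(mh^2)^{-1}\}+n^{-2}\{1+(mh^2)^{-1}\}^2\lesssim h^2 .
\]
Raise any smaller eigenvalues of $\hat\Omega$ to that constant. This is a projection onto a convex set containing $\Omega$, so it does not increase the Frobenius error.

Let $F=\hat\Omega^{-1}T_0$ on each pair of bins, and put $\hat c=\check c+U[F]$, using the third subsample. Case (ii) of Lemma \ref{l:decomp} applies to each coordinate. The pilot $\check c$ is constant on $I\times J$, and $c$ varies there by $O(h^2)$. Expanding $g/\tilde g=\exp\{(c-\check c)^\top T\}$ on the support of $T_0$ gives
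\[
\E U[F]=\hat\Omega^{-1}\Omega\,(c-\check c)+\tO(h^2)=c-\check c+\tO(h^2+h|\hat\Omega-\Omega|).
\]
The error has mean square $\tO(h^4)$. Moreover,
\[
|H_i|\lesssim\Big(1+h^{-2}\int_I\Lambda_i\Big)\Big(1+h^{-2}\int_J\Lambda_i\Big),
\]
so the centered average of the $H_i$ has mean square $O(1/N)$. Thus $\hat c$ is accurate.

\medskip\noindent\textbf{Inversion:}
Suppose that $\hat v$ is accurate for a vector of functions $v$, and that a pilot $\check v$ is within $\tO(h)$ of $v$ uniformly. If $\Psi$ has bounded first and second derivatives, Taylor's formula shows that
\begin{equation}\label{e:delta}
\Psi(\check v)+\nabla\Psi(\check v)^\top(\hat v-\check v)
\end{equation}
is accurate for $\Psi(v)$. The function $\Psi(\check v)$ is again a pilot within $\tO(h)$.

Choose a dyadic constant $\tau\le1/2$ such that $C(t,t')\ge1/(2L)$ whenever $t$ and $t'$ lie in the same dyadic interval of length $\tau$. For such pairs, \eqref{e:inv2} expresses $V(t)$ as a function of $c(t,t')$. In the logistic model, both groups have the same $\Sigma$ and $C_{XG}$. By Lemma \ref{l:id}, their linear coefficients satisfy
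\[
(\Delta(t),\Delta(t'))^\top=Q^{-1}(\bfeta^{(1)}-\bfeta^{(0)}).
\]
These maps are smooth near a compact set containing all possible arguments, so they can be extended to have bounded derivatives. Apply \eqref{e:delta}, and average over $t'$ in the dyadic interval containing $t$. This gives accurate estimates, with pilots, of $V$ and, in the logistic model, of $\Delta$.

Next, \eqref{e:inv1} expresses $C(t,t')$ as a smooth function of $(Q_{12},V,V')$ for all $t,t'$. A second use of \eqref{e:delta} gives an accurate $\hat C$. In the linear model, this estimate for $X_i^+$ also supplies $\hat\Delta$.

Define $\hat\beta$ from $\hat\Delta$ and $\hat C$ as in Section \ref{sub:slope}. The restriction on $m$ implies $K^{2a+2s}\lesssim N$, and so
\[
\E\Xi\lesssim\frac{K^{a+1}}M+\frac{K^a}N+\tO\Big(\frac{K^a}M\Big)\lesssim K^{-a-2s}.
\]
The result follows from \eqref{e:slope}. \qed

\section{Proof of Theorem \ref{t:limits}}
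Fix an admissible $\theta$, and take $p_0=1/2$ and $f\equiv1$. Under the first hypothesis, $\beta=0$ and $\pi\equiv1/2$. Under the second, $\beta=\gamma e_1$ for a small $\gamma$, so that $\|\Delta\|_\infty\le L\gamma$. Controls are still recorded with probability $1/2$. Cases are recorded with probability
\[
\pi=\tfrac12\max\big\{\tfrac12,\ \min(2,\,q_0/q_1)\big\}\in[\tfrac14,1].
\]
In the first part of the theorem, $q_y$ is the $\mcN(\mu(t)+y\Delta(t),V(t))$ density at $x$. In the second, it is the $\mcN(X_i^0(t)+y\Delta(t),\sigma^2(t))$ density, where $X_i^0=X_i-\Delta$. Each choice is allowed in the corresponding class.

In the second part, couple the hypotheses so that a case has curve $X_i^0$ under the first and $X_i^0+\Delta$ under the second, and condition on $X_i^0$ and the times. In both parts the attempts are then independent. A case produces a recorded value with subdensity $q_0/2$ under the first hypothesis and $\pi q_1$ under the second. These are equal unless $q_0/q_1\notin[1/2,2]$.

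The densities $q_0$ and $q_1$ are normal with the same variance, which is at least $1/L$, and their means differ by at most $L\gamma$. Under either of them, the exceptional set has probability $\lesssim e^{-c_1/\gamma^2}$ for a constant $c_1>0$. The total variation distance between the two samples is therefore $\lesssim Nm\,e^{-c_1/\gamma^2}$.

This is at most $1/2$ if $\gamma^2$ is a sufficiently small multiple of $1/\log(Nm)$. Any test between the hypotheses then errs with probability at least $1/4$ under one of them. Hence every estimator has risk at least $\gamma^2/16$ under one of them. \qed

\end{document}
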